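# Disjunctive Freeze Mu-Calculus Has Alternation-Free Equivalents of Height Two When Data Quantifiers Are Allowed

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Büchi register automata recognize infinite words that carry data values. Takata, Onishi, Senda and Seki captured them by $\mu^\downarrow_{d\omega}$-calculus, which restricts conjunction but lets least and greatest fixed points depend on each other. We determine how far this dependence can be removed. Every system of their calculus is equivalent to an alternation-free system of height two, provided that the latter may use conjunction and quantify over data values. Without registers the transformation takes polynomial time: an $n$-state nondeterministic Büchi automaton has an equivalent weak alternating automaton of height two with $O(n^3)$ states, whose transitions are given by circuits. The earlier transformations known to us have linear height or exponential size. We also show that height one does not suffice and that the restriction on conjunction is essential. If it is dropped, every fixed height costs exponentially many states, and one fixed one-register system has no alternation-free equivalent at all.

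## 1. Introduction

A register automaton [1] is a finite automaton that can store data values and compare them with later input. Takata, Onishi, Senda and Seki [2] designed a logic of recursive equations, $\mu^\downarrow_{d\omega}$-calculus, that defines exactly the languages of Büchi register automata (BRA). It derives from the calculus of Jurdziński and Lazić [3], which is *alternation-free*: no least and greatest fixed points depend on each other. Takata et al. restrict conjunction and negation, but abandon alternation-freeness so that variables correspond directly to states. We ask whether it can be recovered, and with how many layers of fixed points. This number is called the *height*.

Without registers, alternation-free systems correspond to weak alternating automata. Kupferman and Vardi [4] transform an $n$-state Büchi automaton into such an automaton with $O(n^2)$ states and height linear in $n$. Height two can be reached through determinization [5], with exponentially many states. Bounded height was studied by Gurumurthy et al. [6] and by Sickert, Esparza and Rubio [7, 8], who bring LTL to height two at exponential cost. None of these constructions applies directly to a BRA, which has unboundedly many configurations.

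In this paper, we prove the following results.

1. Without registers, height two and polynomial size can be achieved together (Theorem 1).
2. Every $\mu^\downarrow_{d\omega}$ system is equivalent, on all data words, to a system of height two with conjunction and data quantifiers (Theorem 2).
3. Some weak alternating automata with $O(n)$ states need $\Theta(h2^{n/h})$ states at height $h+1$, for $1\le h\le n$. Height one cannot even express "infinitely often" (Theorem 3).
4. With one unrestricted conjunction, a one-register system can differ from every alternation-free system, even on ultimately periodic words and even if data quantifiers are allowed (Theorem 4).

The main idea is to cut a word wherever the transition matrix has no perfect matching. Such a matrix factors through one state fewer, so the cutting can be repeated. A single least fixed point computes all repetitions at once.

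Some ingredients have precedents. Cutting at letters that shrink a state space appears in Wilke's work on counter-free automata [9]. Guessing a parameter of the tail of a word follows [7]. Guessing deadlines is a standard treatment of fairness [10], and our lower bounds use Wagner's chains [11].

## 2. Preliminaries

Let $[n]=\{1,\dots,n\}$. Fix a finite set $At$ of propositions, the alphabet $\Sigma=\mathcal P(At)$, and a countably infinite set $\mathbb D$ of data values with a distinguished element $\bot$. A data word is an element $w$ of $(\Sigma\times\mathbb D)^\omega$, and $w^{[i:]}$ is its suffix from position $i$. "Almost all" means all but finitely many.

A *basic formula* $\phi$ is a conjunction of formulas $\mathtt{tt},\mathtt{ff},p,\neg p,{\uparrow_r},\neg{\uparrow_r}$. Here ${\uparrow_r}$ says that register $r$ holds the current data value.

A *$k$-BRA* $\mathcal A=(Q,q_0,\delta,F)$ has $k$ registers, initially $\bot$. A rule $(q,\phi,R)\to q'$ reads a position satisfying $\phi$ and then stores its data value in the registers of $R\subseteq[k]$. A run is accepting if it visits $F$ at infinitely many positions. A $0$-BRA is an ordinary nondeterministic Büchi automaton.

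A $\mu^\downarrow_{d\omega}$ system consists of a main variable, a set of *$\omega$-variables*, and equations $V=\psi$, where
$$\psi::=V\mid\psi\vee\psi\mid{\downarrow_R}\mathsf X\psi\wedge\phi\mid\mathtt{tt}.$$
The operator $\mathsf X$ moves to the next position, and ${\downarrow_R}$ stores the current value. To satisfy the system, one unfolds the main variable, chooses a side of each disjunction, and passes each test $\phi$. The unfolding must reach $\mathtt{tt}$ or meet $\omega$-variables at infinitely many positions.

These systems define the same languages as BRA [2, Theorems 1 and 2]. The transformation into a BRA takes polynomial time and preserves the number of registers. Its $\varepsilon$-rules can be removed by at most doubling the states. We therefore start from a BRA.

## 3. Alternation-free systems

Our target logic has parameterized equations, as in [12]. Its existential quantifier corresponds to the guessing operation of [13].

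**Definition 1.** A *term* $t$ is a register name or $\bot$. *Formulas* are built with $\vee,\wedge,\exists x,\forall x$ from
$$\mathtt{tt},\ \mathtt{ff},\ p,\ \neg p,\ {\uparrow}t,\ \neg{\uparrow}t,\ t=t',\ t\ne t',\ V(\bar t),\ \mathsf XV(\bar t).$$
Quantifiers range over $\mathbb D$. The freeze formula ${\downarrow_x}\psi$ abbreviates $\exists x({\uparrow}x\wedge\psi)$. We apply $\mathsf X$ to other formulas by naming them with new variables.

**Definition 2.** An *alternation-free system* (AF system) *of height $h$* is a finite set of equations $V(\bar x)=\psi$, where the free registers of $\psi$ are among $\bar x$, together with a closed *main formula*. For each *level* $\ell\in[h]$ there are a $\mu$-block and a $\nu$-block, possibly empty, and these blocks partition the variables. An equation may mention only variables of its own block or of lower levels.

On a data word, a variable denotes a set of pairs of a position and a tuple of values. The levels are solved in increasing order. A $\mu$-block takes its least solution and a $\nu$-block its greatest. The word satisfies the system if the main formula holds at position 1.

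Dualizing the equations defines the complement $\neg V$ of every variable, at the same level and in the block of the opposite type. We use these complements freely.

A system is *register-free* if it has no terms or quantifiers. Its *state variables* are those that occur under $\mathsf X$. It is *acyclic* if the dependencies that do not pass through $\mathsf X$ form no cycle.

An acyclic register-free system is a presentation of a weak alternating automaton. The state variables are its states, those of $\nu$-blocks are accepting, and the equations are positive circuits for its transitions. Our height then agrees with that of [7].

**Example 1.** The property $\mathsf{GF}p$ ("infinitely often $p$") has height two. Put $V=p\vee\mathsf XV$ in the $\mu$-block of level 1 and $W=V\wedge\mathsf XW$ in the $\nu$-block of level 2. The main formula is $W$.

## 4. Transformation from Büchi automata into height two

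**Theorem 1.** *From a $0$-BRA with $n$ states one can compute, in polynomial time, an equivalent acyclic register-free AF system of height two with $O(n^3)$ state variables.*

Theorem 1 will follow from Lemmas 2 and 3. We first describe the quantities that level 1 computes.

We use matrices over $\{0,1,2\}$, where the entries mean "no edge," "edge" and "accepting edge." Addition is $\max$. The product of two entries is $0$ if either is $0$, and their maximum otherwise. For a matrix $M$ and a set $Y$ of columns, let
$$M\cdot Y=\{x\mid M(x,y)\ne0\text{ for some }y\in Y\}.$$

Let $\alpha=A_1A_2\cdots$ be an infinite sequence of matrices of compatible sizes. Define $\mathrm{Acc}(\alpha)$ as the set of $x_1$ that start a sequence $x_1,x_2,\dots$ with $A_j(x_j,x_{j+1})$ always nonzero and infinitely often $2$. Multiplying out consecutive finite groups of matrices does not change this set.

An $r\times r$ matrix $A$ is *Hall* if some permutation $\pi_A$ satisfies $A(x,\pi_A(x))\neq0$ for all $x$. The $0\times0$ matrix is Hall. Any other square matrix is *deficient*, and for it we let $\pi_A$ be the identity.

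By König's theorem, the nonzero entries of a deficient matrix are covered by $r-1$ rows and columns in total. A matrix supported on one row or one column is a product of a column vector and a row vector. Hence
$$A=B_AC_A,\qquad B_A\text{ of size }r\times(r-1),\quad C_A\text{ of size }(r-1)\times r .$$
We fix $\pi_A$, $B_A$ and $C_A$ by a polynomial-time matching algorithm.

**Definition 3.** Let $\alpha=A_1A_2\cdots$ be a finite or infinite sequence of $r\times r$ matrices, with deficient entries at $j_1<j_2<\cdots$.

- $H(\alpha)$ is the product $A_1\cdots A_{j_1-1}B_{A_{j_1}}$. It is undefined if no entry is deficient.
- $\partial\alpha$ is the sequence of $(r-1)\times(r-1)$ matrices whose $l$-th entry, present when $j_{l+1}$ exists, is the product
$$C_{A_{j_l}}A_{j_l+1}\cdots A_{j_{l+1}-1}B_{A_{j_{l+1}}}.$$
- $\Gamma(\alpha)(x,y)=\max_j A_j(\tau_{j-1}(x),\tau_j(y))$, where $\tau_0$ is the identity and $\tau_j=\pi_{A_j}\circ\tau_{j-1}$. For empty $\alpha$ this is the zero matrix.

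If $\alpha$ has infinitely many deficient entries, then splitting them and regrouping gives
$$\mathrm{Acc}(\alpha)=H(\alpha)\cdot\mathrm{Acc}(\partial\alpha).\tag{1}$$
The next lemma treats sequences with no deficient entry.

**Lemma 1.** *Let $A_1A_2\cdots$ be an infinite sequence of Hall matrices, and let $\beta_j=A_jA_{j+1}\cdots$. Then $\mathrm{Acc}(\beta_j)\subseteq\mathrm{Acc}(\Gamma(\beta_j)^\omega)$ for all $j$, with equality for almost all $j$.*

*Proof.* Rename the indices between $A_j$ and $A_{j+1}$ by $\tau_j^{-1}$. All chosen permutations become identities. Thus all diagonal entries are nonzero, and $\Gamma(\beta_j)=\max_{l\ge j}A_l$. This gives the inclusion.

For large $j$, each entry of $\Gamma(\beta_j)$ is attained by infinitely many $A_l$. Any path in $\Gamma(\beta_j)$ can then be followed in $\beta_j$, by waiting on the diagonal until the next edge appears with the required value. ∎

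Now fix a $0$-BRA with $Q=[n]$. For a letter $a$, let $M_a(q,q')=0$ if no rule leads from $q$ to $q'$ on $a$. Otherwise let it be $2$ if $q\in F$ and $1$ if $q\notin F$. For a finite or infinite word $u=a_1a_2\cdots$, put
$$\alpha_n(u)=M_{a_1}M_{a_2}\cdots,\qquad \alpha_{r-1}(u)=\partial\alpha_r(u),$$
$$H_r(u)=H(\alpha_r(u)),\qquad \Gamma_r(u)=\Gamma(\alpha_r(u)).$$
For infinite $u$, the set $\mathrm{Acc}(u):=\mathrm{Acc}(\alpha_n(u))$ consists of the states from which $u$ is accepted.

For $0\le r\le n$, let $Z_r(u)$ be the statement that $H_r(u)$ is defined, and let
$$G_r(u)=\begin{cases}Q&\text{if }Z_r(u),\\ H_n(u)\cdots H_{r+1}(u)\cdot\mathrm{Acc}(\Gamma_r(u)^\omega)&\text{if }\neg Z_r(u)\text{ and }Z_t(u)\text{ for all }t>r,\\ \emptyset&\text{otherwise.}\end{cases}$$

**Lemma 2.** *For each infinite word $w$ there is $\rho\in\{0,\dots,n\}$ with the following properties.*

(a) *If $r>\rho$, then $Z_r(w^{[i:]})$ holds for all $i$.*

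(b) *If $r<\rho$, then $G_r(w^{[i:]})=\emptyset$ for almost all $i$.*

(c) *$\mathrm{Acc}(w^{[i:]})\subseteq G_\rho(w^{[i:]})$ for all $i$. For almost all $i$, equality holds and $Z_\rho(w^{[i:]})$ fails.*

*Proof.* Deleting a prefix of $\alpha$ deletes a prefix of $\partial\alpha$. The $l$-th entry of $\partial\alpha$ disappears exactly when the $l$-th deficient entry of $\alpha$ does. By downward induction on $r$, the sequence $\alpha_r(w^{[i:]})$ is obtained from $\alpha_r(w)$ by deleting a finite prefix, and every entry is deleted once $i$ is large enough.

Let $\rho$ be the least $r$ for which $\alpha_r(w)$ is infinite. For $r>\rho$, the sequence $\alpha_r(w)$ has infinitely many deficient entries, which gives (a). For $r<\rho$, the sequence $\alpha_r(w^{[i:]})$ is eventually empty, which gives (b).

The sequence $\alpha_\rho(w)$ has finitely many deficient entries, so $Z_\rho$ eventually fails. For every suffix $u$ of $w$, repeated use of (1) gives
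$$\mathrm{Acc}(u)=H_n(u)\cdots H_{\rho+1}(u)\cdot\mathrm{Acc}(\alpha_\rho(u)).$$
If $Z_\rho(u)$ holds, the inclusion in (c) is trivial. Otherwise all entries of $\alpha_\rho(u)$ are Hall, and Lemma 1 gives the rest of (c). ∎

**Lemma 3.** *One can compute in polynomial time a single acyclic $\mu$-block with $O(n^3)$ state variables that contains variables $Z_r$ and $G_{r,q}$. At position $i$ of any word $w$, they express $Z_r(w^{[i:]})$ and $q\in G_r(w^{[i:]})$, respectively.*

*Proof.* For $r\in[n]$ we use the following state variables:

- $Z_r$;
- $H_r^{x,y,c}$ for $c\in\{0,1,2\}$, meaning that $H_r$ is defined and $H_r(x,y)=c$;
- $\Gamma_r^{x,y,c}$ for $c\in\{1,2\}$, meaning that $\Gamma_r(x,y)\ge c$.

Let $\mathrm{code}(u)$ be the set of these statements that are true of a finite or infinite word $u$. The empty word has the empty code.

*Prepending a letter.* We have $\alpha_r(au)=I_r\,\alpha_r(u)$, where $I_r$ is one matrix or the empty sequence $\varepsilon$. Indeed $I_n=M_a$, and Definition 3 gives the following table.

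| $I_r$ | $H_r(au)$ | $I_{r-1}$ |
|---|---|---|
| $\varepsilon$ | $H_r(u)$ | $\varepsilon$ |
| Hall | $I_rH_r(u)$ | $\varepsilon$ |
| deficient | $B_{I_r}$ | $C_{I_r}H_r(u)$ if $Z_r(u)$, and $\varepsilon$ otherwise |

In the first two rows, $H_r(au)$ is undefined if $H_r(u)$ is. Write $\pi=\pi_{I_r}$, taking the identity if $I_r=\varepsilon$. Then
$$\Gamma_r(au)(x,y)=\max\{I_r(x,\pi(y)),\ \Gamma_r(u)(\pi(x),\pi(y))\},$$
where the first term is $0$ if $I_r=\varepsilon$.

*Positive equations.* When $H_t(u)$ is defined, the negation of $H_t^{x,y,c}$ is the disjunction of the other two variables for that entry. So, by De Morgan's laws, a polynomial-time predicate $P$ of $a$ and some matrices $H_t(u)$ has a polynomial-size positive circuit $\langle P\rangle$ in the literals and the formulas $\mathsf XH_t^{x,y,c}$. This circuit is correct whenever the matrices that it reads are defined. Its gates become auxiliary variables.

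Let $K_r=\bigwedge_{t>r}\mathsf XZ_t$. The equations are
$$\begin{aligned}
Z_r&=K_r\wedge\big(\langle I_r\text{ deficient}\rangle\vee\mathsf XZ_r\big),\\
H_r^{x,y,c}&=K_r\wedge\Big(\langle I_r\text{ deficient},\ B_{I_r}(x,y)=c\rangle\vee\big(\mathsf XZ_r\wedge\langle H_r(au)(x,y)=c\rangle\big)\Big),\\
\Gamma_r^{x,y,c}&=K_r\wedge\Big(\langle I_r(x,\pi(y))\ge c\rangle\vee\bigvee_{x',y'}\big(\langle\pi(x)=x',\ \pi(y)=y'\rangle\wedge\mathsf X\Gamma_r^{x',y',c}\big)\Big).
\end{aligned}$$
They define monotone maps $f_a$ on sets of state variables. We claim that $f_a(\mathrm{code}(u))=\mathrm{code}(au)$.

If $K_r$ holds, then $I_r$ is computed by the table from $a$ and the defined matrices $H_t(u)$ with $t>r$. The only circuit that also reads $H_r(u)$ is guarded by $\mathsf XZ_r$. So the equations with index $r$ are correct.

If $K_r$ fails, then $\alpha_t(au)$ has at most one deficient entry for some $t>r$. Hence $\alpha_r(au)$ is empty, and all statements with index $r$ are false, as the equations say. This proves the claim.

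*The least solution.* Eliminate the auxiliary variables and iterate from the empty solution. By the claim, the $l$-th iterate at position $i$ is the code of the first $l$ letters of $w^{[i:]}$.

The operation $\partial$ preserves the prefix order, and each entry of $\partial\alpha$ is determined by a finite prefix of $\alpha$. Hence the sequences $\alpha_r$ of the finite prefixes of $w^{[i:]}$ increase to $\alpha_r(w^{[i:]})$. Both $H$ and $\Gamma$ reach their final values on a finite prefix. So the least solution at $i$ is $\mathrm{code}(w^{[i:]})$.

Finally, put $Z_0=\mathtt{ff}$ and
$$G_{r,q}=Z_r\vee\Big(\bigwedge_{t>r}Z_t\wedge\bigvee_{x\in[r]}\big((H_n\cdots H_{r+1})(q,x)\ne0\ \wedge\ x\in\mathrm{Acc}(\Gamma_r^\omega)\big)\Big).$$
The last condition says that $x$ reaches a cycle of $\Gamma_r$ containing an entry $2$. Matrix multiplication and transitive closure give polynomial-size positive circuits for both conditions, in the variables at the current position. ∎

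*Proof of Theorem 1.* Level 1 consists of the block of Lemma 3 and its dual. Level 2 consists of
$$\begin{aligned}
E_r&=\neg Z_r\vee\mathsf XE_r&&(\mu),\\
W_{r,q}&=G_{r,q}\wedge\bigvee_{(q,\phi,\emptyset)\to q'}(\phi\wedge\mathsf XW_{r,q'})&&(\nu).
\end{aligned}$$
The main formula is $\bigvee_{r=0}^n(E_r\wedge W_{r,q_0})$. Its $r$-th disjunct says that $Z_r$ fails somewhere and that some infinite run stays in $G_r$ at every position.

An accepting run satisfies the disjunct for $\rho$, by Lemma 2(c). Conversely, if the $r$-th disjunct holds, then $r=\rho$ by (a) and (b). By (c), the run is in $\mathrm{Acc}(w^{[i:]})$ at some position $i$. Thus $w$ is accepted. ∎

**Example 2.** Consider the two-state automaton for "eventually always $p$." Its matrix is Hall on letters containing $p$ and deficient on the others. If $p$ fails infinitely often, then $\rho=1$, and only the nonaccepting loop at the initial state survives in $\alpha_1$. Otherwise $\rho=2$, and $\Gamma_2$ records the accepting loop.

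## 5. Transformation from $\mu^\downarrow_{d\omega}$-calculus into height two

**Theorem 2.** *Every $\mu^\downarrow_{d\omega}$ system is equivalent, on all data words, to an AF system of height two with data quantifiers.*

We use the classical fact that Datalog captures polynomial time on successor structures [14, Sect. 17.4], in the following form. Let $R(N,t_1,\dots,t_c)$ be a relation, with all $t_j\in[N]$, that is decidable in time polynomial in $N$. Then one finite set of equations using $\wedge,\vee,\exists$ and equality defines $R(N,\cdot)$, by its least solution, in every structure $([N],\mathrm{succ},1,N)$.

*Proof.* Fix an equivalent $k$-BRA $\mathcal A$ with registers $\bar x$. Variables belong to the $\mu$-block of level 1 unless stated otherwise.

*Step 1: words with infinitely many values.* Let $\mathit{Live}(y)={\uparrow}y\vee\mathsf X\mathit{Live}(y)$. In the $\nu$-block of level 2 put
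$$U_q(\bar x,y)=\mathit{Live}(y)\wedge\bigvee_{(q,\phi,R)\to q'}(\phi\wedge{\downarrow_R}\chi_{q,q'}).$$
Here $\chi_{q,q'}$ is $\exists y'\,\mathsf XU_{q'}(\bar x,y')$ if $q\in F$, and $\neg{\uparrow}y\wedge\mathsf XU_{q'}(\bar x,y)$ otherwise. Let $\Psi_1=\exists y\,U_{q_0}(\bot^k,y)$.

If $\Psi_1$ holds, unfolding it produces an infinite run. This run is accepting, since otherwise some live value $y$ would be kept forever without occurring.

Conversely, suppose that $w$ is accepted and has infinitely many values. Cut an accepting run into finite segments ending in $F$. For each segment choose a value $y$ that first occurs after it. These choices witness $\Psi_1$.

It remains to find a formula $\Psi_2$ that implies acceptance and holds on all accepted words with finitely many values.

*Step 2: values as numbers.* List the distinct values of $w^{[i:]}$ in order of first occurrence, and let $m_i\le\infty$ be the length of this list. The sequence $m_i$ is nonincreasing. We say that the $t$-th value *denotes* $t$ at $i$. Define
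$$\begin{aligned}
\mathit{Succ}(x,y)={}&\neg{\uparrow}y\wedge{\downarrow_z}\Big(\big(x=z\wedge(\mathsf X{\uparrow}y\vee(\mathsf X{\uparrow}z\wedge\mathsf X\mathit{Succ}(z,y)))\big)\\
&\quad\vee\big(x\ne z\wedge(\mathsf X\mathit{Succ}(x,y)\vee(\mathsf X\mathit{Succ}(x,z)\wedge\mathsf X\mathit{Succ}(z,y)))\big)\Big),\\
\mathit{Same}(x,y)={}&({\uparrow}x\wedge\mathsf X{\uparrow}y)\vee\exists x',y'\big(\mathit{Same}(x',y')\wedge\mathit{Succ}(x',x)\wedge\mathsf X\mathit{Succ}(y',y)\big),\\
\mathit{More}(x)={}&\exists y\,\mathit{Succ}(x,y).
\end{aligned}$$

The list at $i$ consists of the current value $z$ followed by the list at $i+1$ with $z$ removed. Hence the successor relations of the lists solve the first equation. They form its least solution, by induction on the distance to the first occurrence of $y$.

It follows that $\mathit{Same}(x,y)$ holds at $i$ exactly when $x$ denotes at $i$ the number that $y$ denotes at $i+1$. Write
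$$\mathsf X^\#V(\bar t;\bar x)\quad\text{for}\quad\exists\bar t'\Big(\bigwedge_j\mathit{Same}(t_j,t'_j)\wedge\mathsf XV(\bar t';\bar x)\Big).$$
This passes $\bar t$ to the next position as numbers, and $\bar x$, if present, as values.

Every polynomial-time relation $R(N,\bar t)$ is now available at level 1, as a variable that holds exactly when its arguments denote a tuple in $R$. To obtain it from the Datalog definition, read successor as $\mathit{Succ}$ and $1$ as the current value, and add $N$ as a parameter. Restrict all registers to numbers at most $N$, using the reflexive transitive closure of $\mathit{Succ}$ on live values.

*Step 3: a finite automaton for the tail.* Call position $i$ *$N$-stable* if $m_j=N<\infty$ for all $j\ge i$. The value at such a position denotes some $t\in[N]$ at $i+1$. Replace the value by a new proposition $e_t$. Doing this from $i$ onward gives a word over a finite alphabet, the *sketch* of $w^{[i:]}$.

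Let $\mathcal A_N$ be the following $0$-BRA with states $Q\times([N]\cup\{\infty\})^k$. It represents each register by the number that its value denotes, or by $\infty$ if the value is not live. It simulates a rule of $\mathcal A$ with $1$ as the current value. On reading $e_t$, it then renames $1$ to $t$, and $j$ to $j-1$ for $2\le j\le t$. Its accepting states are those whose first component is in $F$.

At an $N$-stable position, a configuration of $\mathcal A$ accepts the suffix exactly when the corresponding state of $\mathcal A_N$ accepts the sketch.

*Step 4: one block for all $N$.* Apply Lemma 3 to $\mathcal A_N$. The resulting block $\beta_N$ is computable in time polynomial in $N$. We may assume that each right-hand side is a constant, a literal, $V\wedge V'$, $V\vee V'$ or $\mathsf XV$.

Name its variables $g$, and also the indices $r$ of Lemma 2, by tuples in $T\times[N]^c$, for a fixed finite set $T$ and a fixed $c$. The $T$-components are kept in subscripts, which we suppress. Quantification over them is finite disjunction.

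The form of the equation for $g$ is described by polynomial-time relations:

- $\mathit{Lit}_\lambda$ for a right-hand side $\lambda\in\{\mathtt{tt},p,\neg p\mid p\in At\}$;
- $\mathit{Pos}$ and $\mathit{Neg}$ for $e_t$ and $\neg e_t$;
- $\mathit{And}$, $\mathit{Or}$ and $\mathit{Next}$ for the three operators and their arguments.

Define
$$\begin{aligned}
\mathit{Val}(N,g)={}&\bigvee_\lambda(\mathit{Lit}_\lambda(N,g)\wedge\lambda)\\
&\vee\exists t,y\,\big(\mathit{Same}(t,y)\wedge((\mathit{Pos}(N,g,t)\wedge{\uparrow}y)\vee(\mathit{Neg}(N,g,t)\wedge\neg{\uparrow}y))\big)\\
&\vee\exists g',g''\,(\mathit{And}(N,g,g',g'')\wedge\mathit{Val}(N,g')\wedge\mathit{Val}(N,g''))\\
&\vee\exists g'\,(\mathit{Or}(N,g,g')\wedge\mathit{Val}(N,g'))\\
&\vee\exists g'\,(\mathit{Next}(N,g,g')\wedge\mathsf X^\#\mathit{Val}(N,g')).
\end{aligned}$$
At $N$-stable positions, the instances of $\mathit{Val}$ whose first argument denotes $N$ depend on no other instances of $\mathit{Val}$. Their equations are exactly those of $\beta_N$ on the sketch. Hence the least solutions agree.

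Let $Z(N,r)$ be a level-1 variable that looks up the name of $Z_r$ by a polynomial-time relation and applies $\mathit{Val}$ to it. Similarly, let $G_q(N,r,\bar x)$ abbreviate
$$\bigvee_{J\subseteq[k]}\Big(\bigwedge_{j\notin J}\neg\mathit{Live}(x_j)\wedge\exists g\,\big(\mathit{Name}_{q,J}(N,r,(x_j)_{j\in J},g)\wedge\mathit{Val}(N,g)\big)\Big).$$
Here $\mathit{Name}_{q,J}$ says that $g$ names $G_{r,s}$, where $s$ is the state of $\mathcal A_N$ with first component $q$, the given numbers in the registers of $J$, and $\infty$ elsewhere.

*Step 5: level 2.* Add the equations
$$\begin{aligned}
E(N,r)&=(\neg\mathit{More}(N)\wedge\neg Z(N,r))\vee\mathsf X^\#E(N,r)&&(\mu),\\
W_q(N,r;\bar x)&=(\mathit{More}(N)\vee G_q(N,r,\bar x))\wedge\bigvee_{(q,\phi,R)\to q'}\big(\phi\wedge{\downarrow_R}\mathsf X^\#W_{q'}(N,r;\bar x)\big)&&(\nu).
\end{aligned}$$
Let $\mathit{Index}(N,r)$ say that $r$ names an index for $\mathcal A_N$, and put
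$$\Psi_2=\exists N,r\,\big(\mathit{Index}(N,r)\wedge E(N,r)\wedge W_{q_0}(N,r;\bot^k)\big).$$

Suppose that $\Psi_2$ holds. Unfolding $W$ gives an infinite run and shows that $m_i\ge N$ for all $i$. The variable $E$ gives a position $i_0$ with $m_{i_0}=N$ at which $Z(N,r)$ fails. Thus $i_0$ is $N$-stable, and from $i_0$ onward the corresponding run of $\mathcal A_N$ stays in $G_r$. By Lemma 2, as in the proof of Theorem 1, it reaches a state that accepts the remaining sketch. So $\mathcal A$ accepts $w$.

Conversely, suppose that $w$ is accepted and has finitely many values. Let $N=\lim m_i$, and let $i_0$ be the first $N$-stable position. Let $r$ be the index $\rho$ of Lemma 2 for the sketch of $w^{[i_0:]}$. Before $i_0$, $\mathit{More}(N)$ holds. From $i_0$ onward, Lemma 2(c) shows that an accepting run satisfies the tests $G_q$ and that $Z(N,r)$ eventually fails. So $\Psi_2$ holds.

The main formula $\Psi_1\vee\Psi_2$ therefore defines the language of $\mathcal A$. ∎

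**Remark.** A standard topological argument shows that freeze quantifiers alone would not suffice. With only these, each instance of an equation mentions finitely many others. Every block then converges in $\omega$ steps, so the language is Borel, with $\mathbb D$ discrete.

Now consider $V=\mathsf XV\vee(\mathsf XJ\wedge p\wedge{\uparrow_1})$ and $J={\downarrow_1}\mathsf XV$, with main variable $V$ and $\omega$-variable $J$. Identify $\mathbb D$ with $\mathbb N^*$, and $\bot$ with the root. List all parent–child pairs, each infinitely often, using two positions per pair. Given a tree, label the first position of a pair by $p$ when the child belongs to the tree. This map is continuous, and the system holds exactly when the tree has an infinite branch. The set of such trees is not Borel [15, Sect. 27.A].

## 6. Lower bounds in the presence of conjunction

Read a letter over $n$ propositions as a binary number below $2^n$. Let $L_n$ consist of the words whose largest infinitely recurring letter is odd.

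**Theorem 3.** *For $1\le h\le n$, every register-free AF system of height $h+1$ for $L_n$ has at least $h(2^{n/h}-1)$ state variables, and $O(h2^{n/h})$ suffice. In particular, height two needs $2^n-1$ state variables, although $L_n$ has an acyclic AF system of total size $O(n)$. No AF system of height one, even with data quantifiers, defines $\mathsf{GF}p$.*

The lower bounds follow from the next two lemmas.

**Lemma 4.** *Let $u_0,\dots,u_{m-1}$ be nonempty finite words. Suppose that a register-free AF system of height $h+1$, where $h\ge0$, holds on $u_{j_1}u_{j_2}\cdots$ exactly when $\limsup_l j_l$ is odd, for every ultimately periodic sequence $(j_l)$. If level $\ell$ has $s_\ell$ state variables, then $m\le\prod_{\ell=1}^h(s_\ell+1)$.*

*Proof.* Let $S$ be the set of state variables, and let $\mathrm{val}(w)\subseteq S$ consist of those true at the first position of $w$. For a finite word $u$ and $Y\subseteq S$, solve the equations on $u$ level by level, taking $Y$ as the values just after $u$. Let $g_u(Y)$ be the resulting values at the first position. Since equations never refer backward,
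$$\mathrm{val}(uw)=g_u(\mathrm{val}(w)),\qquad g_{uv}=g_u\circ g_v .$$

Write $Y\preceq_\ell Y'$ if the two sets agree below level $\ell$, while $Y\subseteq Y'$ on the $\mu$-block of level $\ell$ and $Y\supseteq Y'$ on its $\nu$-block. Every $g_u$ preserves $\preceq_\ell$. Moreover,
$$\text{if }g_u(Y)=Y\text{ and }Y\text{ agrees with }\mathrm{val}(u^\omega)\text{ below level }\ell,\text{ then }\mathrm{val}(u^\omega)\preceq_\ell Y.\tag{2}$$
Indeed, repeating the finite solution on $u$ gives a solution of both blocks of level $\ell$ on $u^\omega$.

Choose $M\ge1$ such that the $M$-th power of every map $\mathcal P(S)\to\mathcal P(S)$ is idempotent. Put
$$v_0=u_0^M,\qquad v_j=(v_{j-1}u_j)^M,\qquad g_j=g_{v_j},\qquad Y_j=\mathrm{val}(v_j^\omega).$$
Each $g_j$ is idempotent and fixes $Y_j$. Since $v_j$ begins with $v_{j-1}$, the map $g_{j-1}$ also fixes $Y_j$. By (2),
$$Y_{j-1}\preceq_\ell Y_j\quad\text{whenever they agree below level }\ell.\tag{3}$$

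We claim that $Y_{j-1}$ and $Y_j$ differ at some level at most $h$. Otherwise (3) gives $Y_{j-1}\preceq_{h+1}Y_j$, and hence $g_j(Y_{j-1})\preceq_{h+1}Y_j$. The set $g_j(Y_{j-1})$ is a fixed point of $g_j$, so (2) gives the opposite inequality. Thus $\mathrm{val}(v_jv_{j-1}^\omega)=\mathrm{val}(v_j^\omega)$.

The system then gives the same answer on $u_0v_jv_{j-1}^\omega$ and $u_0v_j^\omega$. Their largest recurring indices are $j-1$ and $j$, a contradiction. This proves the claim.

Let $c_\ell(Y)$ count the state variables of level $\ell$ that are true in its $\mu$-block or false in its $\nu$-block. By the claim and (3), the vectors $(c_1(Y_j),\dots,c_h(Y_j))$ increase strictly in lexicographic order. There are at most $\prod_{\ell\le h}(s_\ell+1)$ such vectors. ∎

**Lemma 5.** *Consider an AF system with $v$ variables, each with at most $k$ parameters. On words whose values lie in a fixed set $D\ni\bot$ of size $N$, it is equivalent to a register-free system over the alphabet $\Sigma\times D$. This system has the same height and at most $v(N+k)^k$ state variables.*

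*Proof.* Permutations of $\mathbb D$ that fix $D$ pointwise preserve the word and the equations. By induction on the level, they preserve the least and greatest solutions. The $k$-tuples of values fall into at most $(N+k)^k$ orbits under these permutations.

Use one variable for each original variable and each orbit of its parameter tuples. Replace a quantifier by a finite disjunction or conjunction over $D$, the values in scope, and one further value. Block by block, the solutions of the new equations are the invariant solutions of the old ones. So the extremal solutions correspond. ∎

*Proof of Theorem 3.* Apply Lemma 4 to the $2^n$ letters. If there are $s$ state variables, the inequality of arithmetic and geometric means gives $2^n\le(s/h+1)^h$. This is the lower bound. For $\mathsf{GF}p$, apply Lemma 5 with $D=\{\bot\}$ and then Lemma 4 with $m=2$ and $h=0$.

For the upper bound, split a letter into $h$ nonempty digits $d_1,\dots,d_h$ of at most $b=\lceil n/h\rceil$ bits each, most significant first. For $t\in[h]$ and $0\le c\le2^b$, define
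$$P_0=\mathtt{tt},\qquad R_{t,c}=\mathsf{GF}(P_{t-1}\wedge d_t\ge c),\qquad P_t=P_{t-1}\wedge\bigwedge_c(d_t\ge c\vee\neg R_{t,c}),$$
where $P_t$ is needed only for $t<h$.

Let $a_1,\dots,a_h$ be the digits of the largest recurring letter. By induction, $P_{t-1}$ says that $d_l\ge a_l$ for all $l<t$. A recurring letter satisfies this exactly when its first $t-1$ digits are $a_1,\dots,a_{t-1}$. Hence $R_{t,c}$ holds exactly when $a_t\ge c$, which completes the induction. The main formula is $\bigvee_{c\text{ odd}}(R_{h,c}\wedge\neg R_{h,c+1})$.

Expand $\mathsf{GF}$ as in Example 1. Put $P_{t-1}$ and the inner variable of $R_{t,c}$ in the $\mu$-block of level $t$. Put $R_{t,c}$ in the $\nu$-block of level $t+1$, and add the duals. This respects Definition 2, because $\neg R_{t-1,c}$ lies in the $\mu$-block of level $t$. There are $O(h2^b)$ state variables. For $h=n$ the total size is $O(n)$. ∎

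Finally, allow unrestricted conjunction in $\mu^\downarrow_{d\omega}$-calculus, with the usual game semantics. A verifier resolves disjunctions and a refuter resolves conjunctions. A play that reaches a basic formula is decided by its truth. The verifier wins an infinite play if $\omega$-variables occur at infinitely many positions. On the original calculus this is the semantics of Sect. 2.

Let $\sigma_\wedge$ be the following one-register system over propositions $s,c,f$, with main variable $V$ and $\omega$-variable $V_\omega$:
$$\begin{aligned}
V&=(\mathsf XV\wedge\neg s)\vee(\mathsf XV\wedge\neg{\uparrow_1})\vee(\mathsf XT_\vee\wedge s\wedge{\uparrow_1}\wedge\neg c)\vee(\mathsf XT_\wedge\wedge s\wedge{\uparrow_1}\wedge c),\\
T_\vee&=J\vee\mathsf XJ,\qquad T_\wedge=J\wedge\mathsf XJ,\\
J&=({\downarrow_1}\mathsf XV\wedge\neg f)\vee({\downarrow_1}\mathsf XV_\omega\wedge f),\qquad V_\omega=V.
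\end{aligned}$$
Only the conjunction in $T_\wedge$ lies outside the syntax of [2].

**Theorem 4.** *No AF system, of any height and even with data quantifiers, agrees with $\sigma_\wedge$ on all ultimately periodic data words.*

*Proof.* An *instruction* $(x;y,z)$ consists of three positions with values $x,y,z$, of which only the first carries $s$. A play whose register differs from $x$ skips the instruction. A play holding $x$ replaces it by $y$ or $z$. The refuter chooses if the first position carries $c$, and the verifier chooses otherwise. The play visits $V_\omega$ if the chosen position carries $f$.

View the system of size $O(n)$ for $L_n$ as a weak alternating automaton. Add an initial state for its main formula and two sink states for the truth values. On each letter $j$, its transitions form a positive circuit with $O(n)$ binary gates. The inputs of this circuit are copies $q'$ of the states $q$. Assign distinct data values to states, copies and gates, with $\bot$ for the initial state. Reuse the same gate values for all letters.

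Let $u_j$ list the following instructions in order.

1. For each state $q$, the instruction $(q;g,g)$, where $g$ is the gate or input that computes the transition of $q$.
2. For each gate $g$ with arguments $g_1,g_2$, the instruction $(g;g_1,g_2)$, marked $c$ if $g$ is a conjunction. Every gate precedes its arguments.
3. For each state $q$, the instruction $(q';q,q)$, with both targets marked $f$ if $q$ is accepting.

A play through $u_j$ performs exactly one transition of the automaton on $j$. It visits $V_\omega$ exactly when the new state is accepting. Hence $\sigma_\wedge$ holds on $u_{j_1}u_{j_2}\cdots$ exactly when $j_1j_2\cdots\in L_n$. Altogether the words $u_j$ use $O(n)$ data values.

Suppose that an AF system of height $h+1$, with at most $k$ parameters per variable, agrees with $\sigma_\wedge$ on all ultimately periodic words. Lemmas 5 and 4 then give $2^n=O(n^{kh})$ with $k$ and $h$ fixed. This is false for large $n$. ∎

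## 7. Conclusion

We showed that the mutual dependence of fixed points in $\mu^\downarrow_{d\omega}$-calculus can be replaced by two layers when the target has conjunction and data quantifiers, and that two is optimal. Without registers the cost is polynomial. Both transformations depend on the restriction on conjunction adopted in [2]. Without it, the cost of a fixed height is exponential, and with one register a transformation need not exist.

It remains open whether the cubic number of state variables in Theorem 1 can be made quadratic, and whether its transition circuits can be replaced by polynomial-size formulas.
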